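\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\relu}{\textnormal{ReLU}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\dec}{\textnormal{dec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tho}{\theta^{\circ}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{Learning One-Layer ReLU Generators of Any Width}
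\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer ReLU generator maps a standard Gaussian $z\in\R^k$ to $\relu(Wz+b)\in\R^d$. We ask how many samples are needed to learn its output distribution in total variation distance when the layer is wide, $d\gg k$. The distribution is then singular, and an estimate has to reproduce the linear pieces of its support exactly. We show that if the bias is non-negative, the width does not matter. Although the model has $dk$ weights, $O(k^2\log(k/\eps)/\eps^2)$ samples give error $\eps$, for every $d$ and every $W$. This is optimal up to the logarithm. We also determine the cost of negative biases. If every unit is active with probability at least $p$, then $\widetilde{O}(k\min(d,k/p)/\eps^2)$ samples suffice, and this is tight up to log factors once $k$ is at least polylogarithmic in the other parameters. For arbitrary biases and fixed $\eps$, the worst case over all widths is $e^{k/2\pm O(\sqrt{k})}$ samples. The key observation is that two networks can be compared using only the linear equations given by their active units. The inequalities given by the inactive units then follow, however many there are. Finally, we show that with non-negative bias the latent dimension can be estimated within a factor of two, and no better. Our algorithm is efficient in samples but not in time.
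\end{abstract}

\section{Introduction}
Generative networks turn a short random seed into a long output vector. Their latent dimension is usually far smaller than their output dimension, so their samples lie on a low-dimensional set. One would hope that the amount of data needed to learn such a model is governed by the smaller of the two dimensions. We study this for the one-layer model of Wu, Dimakis and Sanghavi~\cite{WDS19}.

\begin{definition}
A \emph{network} is a pair $\theta=(W,b)$ with $W\in\R^{d\times k}$ and $b\in\R^d$. We call $d$ its \emph{width}. We write $G_\theta(z)=\relu(Wz+b)$, and $\D(\theta)$ for the distribution of $G_\theta(z)$ when $z\sim\N(0,I_k)$.
\end{definition}

For non-negative $b$, \cite{WDS19} estimate $WW^T$ and $b$ to relative error $\eps$ from $\widetilde{O}(1/\eps^2)$ samples. For total variation (TV) distance they restrict to invertible $W$, and use $\widetilde{O}(\kappa^2d^2/\eps^2)$ samples, where $\kappa$ is the condition number of $WW^T$. They set the case $k<d$ aside, because nearby singular distributions can be far apart in TV. For example, $\relu(z,z)$ and $\relu(z,(1+\xi)z)$ are at distance $1/2$ for every $\xi>0$.

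For a \emph{linear} generator $Wz+b$ this difficulty is harmless. The affine span of $k+1$ samples is the support, and $O(k^2/\eps^2)$ samples then suffice, whatever $d$ is. After the ReLU, the support has up to $d^{O(k)}$ linear pieces, and a new sample will typically lie on a piece that has never been seen. The learner must still get that piece exactly right, in all $d$ coordinates at once. This leads to our question:
\begin{quote}
\emph{Does a wider ReLU layer take more samples to learn in total variation?}
\end{quote}
The answer depends on the bias. Our contributions are the following.
\begin{itemize}
\item For non-negative $b$, the answer is no. Algorithm~\ref{algo:main} learns $\D(W,b)$ from $O(k^2\log(k/\eps)/\eps^2)$ samples (Theorem~\ref{thm:main}). There is no dependence on $d$, not even a logarithmic one. There is no assumption on the rank, norm, conditioning or coherence of $W$. The output is again a network with latent dimension $k$.
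\item If every unit is active with probability at least $p$, the width matters only until it reaches about $k/p$. The algorithm uses $\widetilde{O}(k\min(d,k/p)/\eps^2)$ samples (Theorem~\ref{thm:main}).
\item We prove lower bounds that match up to log factors: $\Omega(k^2/\eps^2)$ for $b=0$, and $\widetilde{\Omega}(k\min(d,k/p)/\eps^2)$ for general $p$ when $k$ is at least polylogarithmic (Theorem~\ref{thm:lower}).
\item With no assumption on $b$, the sample complexity is still bounded independently of $d$. For fixed $\eps$, its worst case over $d$ is $e^{k/2\pm O(\sqrt{k})}$ (Theorem~\ref{thm:main} and Claim~\ref{claim:negative}).
\item For non-negative $b$, the rank of $W$ can be estimated within a factor of two (Corollary~\ref{cor:rank}). No sample size gives a better factor (Claim~\ref{claim:rank}).
\end{itemize}
These are results about sample complexity. Samples are exact real vectors, and the algorithm searches a list whose size is exponential in $k$ (or larger, for negative biases).

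\medskip\noindent{\bf Notation.} The $i$-th row of $W$ is $w_i$ and the $i$-th coordinate of $x$ is $x(i)$. Unit $i$ is \emph{active} at $z$ if $\ip{w_i,z}+b(i)>0$. For $x\in\R^d$ let $S(x)=\{i:x(i)>0\}$. A subscript $S$ restricts a matrix or vector to the rows in $S$. We use $\norm{\cdot}$ for the Euclidean and operator norms, $\dagger$ for the pseudo-inverse, and $\Phi$ for the standard normal distribution function. For $p=\Phi(-\eta)\in(0,1/2]$, the class $\C_p$ consists of the networks with $b(i)\ge-\eta\norm{w_i}$ for all $i$. Thus $\C_{1/2}$ is the class with non-negative bias. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The notation $\widetilde{O},\widetilde{\Omega}$ hides factors polylogarithmic in the displayed bound.

\section{Related Work}
We group the closest results by topic and note the ideas that we borrow.

\medskip\noindent{\bf Learning rectified and censored Gaussians.} The bound of~\cite{WDS19} builds on estimation from truncated samples~\cite{DGTZ18}. Bhattacharyya et al.~\cite{BDGW25} allow general coordinate-wise censoring, with sample complexity quadratic in $d$ and $\kappa$. Jalal et al.~\cite{JKU23} analyze maximum likelihood for a conditional version of the model. They obtain $\widetilde{O}(d^2/\eps^2)$ samples in our setting, with a logarithmic dependence on $\kappa$. All of these TV bounds require a non-singular covariance, so none applies when $k<d$. We are not aware of an earlier TV guarantee for wide layers that is independent of the width. In the case $k=d$, our results also remove $\kappa$ from the sample complexity and give the $\Omega(d^2/\eps^2)$ lower bound, two points raised in~\cite{WDS19}. With a hidden layer, learning is hard for statistical query algorithms~\cite{CLL22}.

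\medskip\noindent{\bf Matrix completion from positive entries.} Our samples form the positive part of a low-rank matrix. Mazumdar and Rawat~\cite{MR18} recover such a matrix approximately when the biases are random, and Saul~\cite{Sau22} gives an algorithm for fitting one. Liu et al.~\cite{LWH24} prove exact recovery in the symmetric case, under rank conditions on every orthant. Uniqueness for a given sampling pattern is studied for generic matrices in~\cite{PBN16}. We allow every $W$. The completion need not be unique, and our goal is the distribution of future samples.

\medskip\noindent{\bf Compression and algebraic counting.} Ashtiani et al.~\cite{ABH20} learn a distribution by describing it with a few of its own samples and a few bits. Our first step follows this idea. In our description the bits are replaced by real numbers, which cannot be rounded without losing the support. We handle them by counting sign patterns of polynomials~\cite{War68}, as in the VC bounds of Goldberg and Jerrum~\cite{GJ95}. Building a finite list from one batch and selecting with another is a standard device; see, e.g.,~\cite{HKLM22}. The averaging over equal steps in Lemma~\ref{lem:link} is familiar from work on Gaussian noise sensitivity~\cite{KO12}. The main new ingredient is Lemma~\ref{lem:stable}, which bounds the TV distance without counting the signs of individual units.

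\section{Identifiability}
We begin with two things that samples cannot reveal. The first is the exact latent dimension, even when $b=0$.

\begin{claim}\label{claim:rank}
For every $r\ge1$ there are matrices $W_\xi\in\R^{2r\times2r}$, $\xi\ge0$, such that $W_0$ has rank $r$, $W_\xi$ has rank $2r$ for $\xi>0$, and $\TV(\D(W_\xi,0),\D(W_0,0))\to0$ as $\xi\to0$.
\end{claim}
\begin{proof}
Let $W_\xi(g,h)=(g,-g+\xi h)$ for $g,h\in\R^r$. By independence it is enough to treat $r=1$. Put $g'=g-\xi h$. The signs of $g$ and $g'$ differ with probability $o(1)$. When they agree, the output is $(g,0)$ with $g>0$, or $(0,-g')$ with $g'<0$. Since $\TV(\N(0,1+\xi^2),\N(0,1))\to0$, the law on each half-axis converges in TV.
\end{proof}

The second concerns negative biases. A network can have many rarely active units that together affect most samples.

\begin{claim}\label{claim:negative}
For every $k\ge6$ there is a width $d$ such that learning all networks to TV distance $1/2$, with probability $2/3$, requires $e^{k/2-O(\sqrt k)}$ samples.
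\end{claim}
\begin{proof}
Let $\eta=\sqrt{k-1}-2$. Since $\E\norm{z}^2=k$ and $\operatorname{Var}\norm{z}\le1$, Chebyshev's inequality gives $\Pr[\norm{z}>\eta]\ge3/4$. So there are finitely many unit vectors $v_j$ such that the halfspaces $\{\ip{v_j,z}>\eta\}$ cover measure at least $2/3$. For each $j$ take a pair of units with pre-activations $\ip{v_j,z}-\eta$ and $s_j(\ip{v_j,z}-\eta)$, where the $s_j$ are independent and uniform in $[1,2]$. Let $q_j$ be the probability that $j$ is the first active pair, so $\sum_jq_j\ge2/3$.

Call $j$ \emph{unseen} if the pair is inactive in all $n$ samples. Given the data, such an $s_j$ is still uniform. A distribution has only countably many atoms. So almost surely the learner's output gives no mass to the event that pair $j$ is positive with ratio $s_j$. The error is therefore at least $\sum_{j\text{ unseen}}q_j$. Each $j$ is seen with probability at most $ne^{-\eta^2/2}$. If this is at most $1/20$, Markov's inequality gives $\sum_{j\text{ seen}}q_j<1/6$ with probability at least $0.7$, and then the error exceeds $1/2$. Hence $n>e^{\eta^2/2}/20$.
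\end{proof}

\section{Algorithm}\label{sec:algo}
Let $\theta^*=(W^*,b^*)$ be the true network. The algorithm needs only an upper bound $k$ on its latent dimension, since $W^*$ may be padded with zero columns. We fix $\eps\in(0,1/2]$, aim for error $O(\eps)$, and set
\begin{equation}\label{eq:params}
R=\sqrt{k}+\sqrt{2\ln(1/\eps)},\qquad t=\frac{\eps}{\sqrt{k}\,\lceil k/\eps\rceil},\qquad \gamma=\frac{t^2}{10R^2}.
\end{equation}
Then $\Pr[\norm{z}>R]\le\eps$ by Gaussian concentration, and $1/\gamma$ is polynomial in $k/\eps$. Proofs that are not given here are in the appendix.

\subsection{Intuition}
Suppose that $b^*\ge0$ and that we knew the latent vectors of $O(k)$ samples, which we call \emph{anchors}. Each unit is active on a halfspace of measure at least $1/2$. Halfspaces have VC dimension $k+1$, so the same anchors put enough points into all of them. The positive outputs of unit $i$ are linear equations in $(w_i^*,b^*(i))$, and they determine it exactly. We do not know the latent vectors of the anchors, but they are only $O(k^2)$ real numbers. So the truth lies in a known family with $O(k^2)$ parameters (Section~\ref{sec:family}).

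We cannot round these parameters, because any error may move the support. Instead we group the members of the family by their behavior on a second batch of samples, and keep one member of each group. What behavior should we record? Whether a candidate can generate $x$ depends on one inequality for every zero coordinate of $x$. Counting the outcomes of those inequalities would make the bound depend on $d$. We therefore record only the rank and the approximate solution of the linear system given by the \emph{positive} coordinates. This is a bounded amount of algebraic data, for any number of equations (Section~\ref{sec:list}).

It turns out that nothing more is needed (Section~\ref{sec:compare}). A unit that is far from being active is handled by a rough approximation of its weights. A unit that is nearly active at $z$ is active at many nearby points, and the equations at those points determine it exactly.

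\begin{algorithm}[ht]
\caption{Learning a one-layer ReLU generator of any width}\label{algo:main}
\KwIn{i.i.d.\ samples from $\D(\theta^*)$, and $k,p,\eps,\delta$.}
\KwOut{A network $\widehat\theta$.}
$\mathcal{L}\leftarrow\emptyset$\;
\For{$\lceil\ln(2/\delta)\rceil$ rounds}{
Draw $n_0$ anchors and build families of networks with Algorithm~\ref{algo:family}\;
Draw $n_1$ further samples\;
\For{each family, and each list of signatures that its members have on these $n_1$ samples}{
Add to $\mathcal{L}$ one member with these signatures\;}}
Select $\widehat\theta\in\mathcal{L}$ using fresh samples (Fact~\ref{fact:select})\;
\end{algorithm}

\subsection{Reduce the number of parameters}\label{sec:family}

\begin{definition}
A \emph{family with $N$ parameters} is a map $u\mapsto\theta(u)$ on a semialgebraic set $\Theta\subseteq\R^N$ such that each unit has the form $(w_i,b(i))=(a_i(u),c_i(u))/q_i(u)$. Here $q_i$, $c_i$ and the entries of $a_i$ are polynomials of degree at most $2k+2$, and $q_i$ has no zero in $\Theta$.
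\end{definition}

The next definition says how good the rough approximation has to be.

\begin{definition}
A network $\theta$ \emph{respects} $\tho=(W^\circ,b^\circ)$ if, for every unit $i$ and every $z$ with $\norm{z}\le R+1$,
\[
\ip{w_i^\circ,z}+b^\circ(i)\le-\gamma\norm{w_i^\circ}\quad\Longrightarrow\quad\ip{w_i,z}+b(i)\le0 .
\]
A family is \emph{suitable} if it has a member $\tho$ with $\TV(\D(\tho),\D(\theta^*))\le\eps$ that is respected by every member.
\end{definition}

Call a set of points in $\R^k$ \emph{$s$-spread} if, for every unit vector $v$ and every $a\in\R$, one of its points $u$ has $|\ip{v,u}-a|\ge s$. Algorithm~\ref{algo:family} uses
\[
n_0=\Big\lceil\frac{Ck}{p}\ln\frac1p\Big\rceil,\qquad R_0=\sqrt k+\sqrt{2\ln(100n_0)},\qquad \nu=\frac{\gamma p}{100\sqrt{n_0}\,(R+R_0+2)},
\]
and a $\nu$-net $\mathcal{M}$ of the ball of radius $R_0$ in $\R^k$, of size at most $(3R_0/\nu)^k$.

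\begin{algorithm}[ht]
\caption{AnchorFamilies}\label{algo:family}
\KwIn{Anchors $x_1,\dots,x_{n_0}\in\R^d$.}
\KwOut{One family for each $(\bar u_1,\dots,\bar u_{n_0})\in\mathcal{M}^{n_0}$, defined as follows.}
$\Theta\leftarrow\{u=(u_1,\dots,u_{n_0}):\norm{u_m-\bar u_m}\le\nu\text{ for all }m\}$\;
\For{$i\leftarrow1$ \KwTo $d$}{
$T_i\leftarrow\{m:x_m(i)>0\}$\;
\eIf{$\{\bar u_m:m\in T_i\}$ is $(p/3)$-spread}{
Unit $i$ of $\theta(u)$ is $\arg\min_{(w,a)}\sum_{m\in T_i}(x_m(i)-\ip{w,u_m}-a)^2$\;}{
Unit $i$ of $\theta(u)$ is $(0,0)$\;}}
\end{algorithm}

Call a unit \emph{rare} if it is active with probability less than $p$. In $\C_p$, rare units are never active.

\begin{lemma}\label{lem:anchor}
Algorithm~\ref{algo:family} outputs at most $(N/\eps)^{CN}$ families, each with $N=kn_0$ parameters. Suppose that the probability that some rare unit of $\theta^*$ is active is at most $\eps$. Then one of the families is suitable with probability at least $0.9$.
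\end{lemma}

When $d$ is small it is better to use the weights themselves as parameters.

\begin{lemma}\label{lem:direct}
The set of all networks can be partitioned into at most $(N/\eps)^{CN}$ families, each with $N=d(k+1)$ parameters, so that the family containing $\theta^*$ is suitable.
\end{lemma}

\subsection{Compare two networks through their active units}\label{sec:compare}
For $x\in\R^d$ and $S=S(x)$, let $r_\theta(x)=\rank W_S$. Let $\dec_\theta(x)$ be the minimum-norm solution $z$ of
\begin{equation}\label{eq:system}
W_Sz+b_S=x_S,
\end{equation}
and put $\dec_\theta(x)=\bot$ if there is no solution. If $S$ is empty, both $r_\theta(x)$ and $\dec_\theta(x)$ are zero.

We want to pass information from a point $z$ to its neighbors. A small step can change a huge number of active units. The next lemma shows that it rarely changes their span. Given a network, call two points with active sets $S,S'$ \emph{linked} if $\rank W_{S\cap S'}=\rank W_{S\cup S'}$.

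\begin{lemma}\label{lem:link}
For any network and independent $z,g\sim\N(0,I_k)$, the points $z$ and $z+tg$ are linked with probability at least $1-3\eps$.
\end{lemma}
\begin{proof}
Let $M=\lceil k/\eps\rceil$ and $z_j=z+jtg$ for $0\le j\le M$. Split the units active at $z_j$ into the set $A_j$ of those with $\ip{w_i,g}\ge0$ and the set $B_j$ of the others. The sets $A_j$ increase with $j$, and the sets $B_j$ decrease. So $\rank W_{A_j}$ and $\rank W_{B_j}$ each change at most $k$ times. The active sets at $z_j$ and $z_{j+1}$ have intersection $A_j\cup B_{j+1}$ and union $A_{j+1}\cup B_j$. If neither rank changes at step $j$, these two sets of rows have the same span. Hence at most $2k$ of the $M$ consecutive pairs are not linked.

For some $j$, therefore, $z_j$ and $z_j+tg$ fail to be linked with probability at most $2k/M\le2\eps$. Conditioning on $g$ shows that the TV distance between $(z_j,g)$ and $(z,g)$ is at most $jt\,\E\norm{g}\le Mt\sqrt k=\eps$.
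\end{proof}

Say that $\theta$ and $\tho$ \emph{agree at $x$} if $r_\theta(x)=r_{\tho}(x)$, neither decoder returns $\bot$, and $\norm{\dec_\theta(x)-\dec_{\tho}(x)}\le\gamma$.

\begin{lemma}\label{lem:stable}
Let $\theta$ and $\tho$ be any two networks of the same width. Suppose that $\theta$ respects $\tho$, and that they agree at $x\sim\D(\tho)$ with probability at least $1-3\eps$. Then $\TV(\D(\theta),\D(\tho))\le75\eps$.
\end{lemma}

The proof constructs an injective, piecewise affine map $F$ that is close to the identity and satisfies $G_\theta(F(z))=G_{\tho}(z)$ \emph{exactly} for most $z$. Equality of ranks forces the affine pieces of the two supports to coincide. Lemma~\ref{lem:link} shows that the same affine map works on neighboring pieces, which gives the identity for the nearly active units.

\subsection{Reduce a family to a finite list}\label{sec:list}
The \emph{signature} of $\theta$ at $x$ records $r_\theta(x)$ and whether $\dec_\theta(x)=\bot$. If $\dec_\theta(x)\ne\bot$, it also records the sign of $\dec_\theta(x)(l)-\tau$, for every coordinate $l$ and every multiple $\tau$ of $\gamma/\sqrt k$ in $[-R-1,R+1]$. Signs take values in $\{-,0,+\}$.

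\begin{fact}[\cite{War68}; see \cite{GJ95}]\label{fact:warren}
If $m\ge N$, then $m$ polynomials of degree at most $\Delta$ in $N$ real variables realize at most $(8e\Delta m/N)^N$ sign vectors. Repeating polynomials gives the bound $(8e\Delta m)^N$ for every $m\ge1$.
\end{fact}

\begin{lemma}\label{lem:count}
On any $n$ points of $\R^d$, the members of a family with $N$ parameters have at most $(nk/\eps)^{CN}$ distinct lists of signatures.
\end{lemma}

\begin{fact}[\cite{BEHW89}]\label{fact:net}
Suppose that a semialgebraic class of sets cuts out at most $K$ subsets from any $2n$ points, and that $n\ge8/\alpha$. The probability that $n$ i.i.d.\ samples from $P$ miss some set of the class with $P$-measure above $\alpha$ is at most $2K2^{-\alpha n/2}$.
\end{fact}

\begin{lemma}\label{lem:general}
Fix a suitable family with $N\ge k$ parameters, and let $\tho$ be its distinguished member. Draw $n_1=\lceil CN\eps^{-1}\ln(N/\eps)\rceil$ samples from $\D(\theta^*)$. With probability at least $0.9$, every member $\theta$ that has the same signatures as $\tho$ on these samples satisfies $\TV(\D(\theta),\D(\theta^*))\le76\eps$.
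\end{lemma}
\begin{proof}
Let $E_\theta$ be the set of points at which the signatures of $\theta$ and $\tho$ differ. By Lemma~\ref{lem:count} and Fact~\ref{fact:net}, with probability at least $0.9$ every $E_\theta$ that misses the samples has $\D(\theta^*)$-measure at most $\eps$. It then has $\D(\tho)$-measure at most $2\eps$. If $x=G_{\tho}(z)$ with $\norm{z}\le R$, then $z$ solves~\eqref{eq:system} for $\tho$, so $\norm{\dec_{\tho}(x)}\le R$. If also $x\notin E_\theta$, the two decoders differ by at most $\gamma/\sqrt k$ in each coordinate. So $\theta$ and $\tho$ agree with probability at least $1-3\eps$. Apply Lemma~\ref{lem:stable} and the triangle inequality.
\end{proof}

\subsection{Estimate $\D(W,b)$}
The last step is the minimum distance estimate. It applies to singular distributions, since any finite list has densities with respect to its sum.

\begin{fact}[\cite{Yat85}; {\cite[Chapter 6]{DL01}}]\label{fact:select}
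Given distributions $Q_1,\dots,Q_K$ and $O(\ln(K/\delta)/\eps^2)$ samples from $P$, one can select an index $j$ such that $\TV(Q_j,P)\le3\min_l\TV(Q_l,P)+\eps$ with probability at least $1-\delta/2$.
\end{fact}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1/3]$. In each of the following cases, Algorithm~\ref{algo:main} can be run on
\[
n=O\Big(\frac{N}{\eps^2}\,\ln\frac{N}{\eps}\,\ln\frac1\delta\Big)
\]
samples from $\D(\theta^*)$ so that $\TV(\D(\widehat\theta),\D(\theta^*))\le\eps$ with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $b^*$ is non-negative, and $N=k^2$;
\item[(b)] $\theta^*\in\C_p$, and $N=(k^2/p)\ln(1/p)$;
\item[(c)] $\theta^*$ is arbitrary, and $N=dk$;
\item[(d)] $\theta^*$ is arbitrary, and $N=\exp\big(k/2+O(\sqrt{k\ln(1/\eps)}+\ln(1/\eps))\big)$.
\end{enumerate}
In cases (a), (b) and (d), the number of samples does not depend on $d$.
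\end{theorem}
\begin{proof}
We prove error $229\eps$, and the theorem follows by rescaling $\eps$. In case (b), the hypothesis of Lemma~\ref{lem:anchor} holds because rare units are never active. Case (a) is case (b) with $p=1/2$. In case (d), take $p=\Phi(-R)$. A rare unit is then inactive on the whole ball $\norm{z}\le R$, so the hypothesis holds again. Also $1/p\le CRe^{R^2/2}$, which gives the stated $N$. In case (c), use the families of Lemma~\ref{lem:direct} in Step~3. In every case the families have $O(N)$ parameters.

The $n_1$ samples of a round are independent of its families. By Lemmas~\ref{lem:anchor}, \ref{lem:direct} and~\ref{lem:general}, each round adds to $\mathcal{L}$ a network within distance $76\eps$ of the truth with probability at least $0.81$. Some round does so with probability at least $1-\delta/2$.

By Lemmas~\ref{lem:anchor}, \ref{lem:direct} and~\ref{lem:count}, each round adds at most $(N/\eps)^{CN}$ networks. Fact~\ref{fact:select} thus gives error $3\cdot76\eps+\eps$ using $O((N\ln(N/\eps)+\ln(1/\delta))/\eps^2)$ samples. The rounds use $O(N\eps^{-1}\ln(N/\eps)\ln(1/\delta))$ samples in total.
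\end{proof}

Cases (b) and (c) together give $\widetilde{O}(k\min(d,k/p)/\eps^2)$ samples for $\C_p$. Case (d) matches Claim~\ref{claim:negative} for every fixed $\eps$. Case (a) also lets us estimate the latent dimension, with the best factor that Claim~\ref{claim:rank} allows.

\begin{corollary}\label{cor:rank}
If $b^*$ is non-negative, then $O(k^2\ln(2k)\ln(1/\delta))$ samples suffice to find $\widehat r$ such that $\frac12\rank W^*\le\widehat r\le\rank W^*$ with probability at least $1-\delta$.
\end{corollary}

\section{Lower Bounds}
We say that an algorithm \emph{learns} a class of networks if, for every $\theta^*$ in the class, it outputs a distribution within TV distance $\eps$ of $\D(\theta^*)$ with probability at least $2/3$. The output may be any distribution on $\R^d$. Write $d_p=\min(d,k/p)$ for the \emph{effective width}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold whenever $C\le k\le d$ and $\eps\le c$.
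\begin{enumerate}
\item[(a)] Learning the networks with $b=0$ requires $\Omega(k^2/\eps^2)$ samples. If $d=k$, this holds even for invertible $W$.
\item[(b)] If $k\ge C\ln^4(d_p/\eps)$, then learning $\C_p$ requires $\Omega\big(kd_p/(\eps^2\ln^4(d_p/\eps))\big)$ samples.
\end{enumerate}
\end{theorem}

Set against Theorem~\ref{thm:main}, this has two consequences.
\begin{itemize}
\item With non-negative bias, a ReLU layer of any width has the same sample complexity as a linear generator, up to a factor $\ln(k/\eps)$.
\item In the range of part (b), the sample complexity of $\C_p$ is $\widetilde\Theta(kd_p/\eps^2)$. It grows with the number of weights until $d\approx k/p$, and then stops growing.
\end{itemize}
The hard instances consist of about $d_p/k$ blocks of units. Each block is switched on by its own halfspace, and then displays a Gaussian with its own unknown covariance. Halfspaces overlap, and a sample with several active blocks could reveal exact linear relations between them. We prevent this by letting the blocks read nearly orthogonal subspaces of the latent space. This is the source of the log factors.

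\section{Open Problems}
\subsection{Running Time}
For non-negative bias, Algorithm~\ref{algo:main} builds a list of up to $\exp(\widetilde{O}(k^2))$ networks, and we claim no efficient implementation. Can a number of samples that is polynomial in $k/\eps$, and independent of $d$, be combined with polynomial running time?

\subsection{Small Latent Dimension}
Theorem~\ref{thm:lower}(b) does not cover fixed $k$ with $\eps\to0$. For arbitrary biases and unbounded width, Theorem~\ref{thm:main}(d) gives $\eps^{-3-o(1)}$ samples in this regime. We do not know whether the exponent can be lowered to $2$. We also do not know whether the logarithm in Theorem~\ref{thm:main}(a) is needed.

\subsection{Learning from Noisy Samples}
Our argument uses the exact linear relations in the data, as does the width-independent bound for linear generators. When the samples are noisy, it is natural to ask for a weaker metric that still controls all $d$ coordinates simultaneously, and for the optimal width-independent rate in that metric.

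\section{Conclusion}
A wide ReLU layer produces a singular distribution with many parameters and many linear pieces. We showed that it can nevertheless be learned in total variation, from a number of samples that does not depend on its width. Non-negative bias, which~\cite{WDS19} assumed in order to estimate the parameters, makes that number nearly the same as for a linear generator. Negative biases raise it in proportion to the inverse activation probability, in the range of Theorem~\ref{thm:lower}, and to $e^{k/2\pm O(\sqrt k)}$ in the worst case.

\appendix
\section{Proof of Lemma~\ref{lem:anchor}}
{\bf The families are well defined.} Say that a unit is \emph{kept} if it passes the test in Step~4. Since $\nu\le p/100$, for a kept unit the set $\{u_m:m\in T_i\}$ is $(p/4)$-spread for every $u\in\Theta$. In particular it lies in no affine hyperplane. The matrix $\sum_{m\in T_i}(u_m,1)(u_m,1)^T$ is therefore invertible, and Cramer's rule writes the least-squares solution as a ratio of polynomials of degree at most $2k+2$. There are at most $(3R_0/\nu)^{N}$ families, and $R_0/\nu$ is polynomial in $N/\eps$.

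\medskip\noindent{\bf A good event.} Let $z_1,\dots,z_{n_0}$ be the latent vectors of the anchors. With probability at least $0.99$ they all have norm at most $R_0$. By Sauer's lemma, intersections of two open halfspaces cut out at most $(2en_0/(k+1))^{2(k+1)}$ subsets from $2n_0$ points. By Fact~\ref{fact:net}, with probability at least $0.99$ every such intersection of Gaussian measure above $p/4$ contains some $z_m$. Assume both events.

If unit $i$ is not rare, it is active on an open halfspace $H$ of measure at least $p$. For a unit vector $v$, the slab $|\ip{v,z}-a|\le p/2$ has measure at most $p/\sqrt{2\pi}<p/2$. So one of the two sides of the slab meets $H$ in measure above $p/4$. Hence $\{z_m:m\in T_i\}$ is $(p/2)$-spread.

\medskip\noindent{\bf The distinguished member.} Consider a family with $\norm{\bar u_m-z_m}\le\nu$ for all $m$, and let $\tho=\theta(z_1,\dots,z_{n_0})$. In this family every unit that is not rare is kept. For a kept unit, $(w_i^*,b^*(i))$ fits the data exactly, so it is the least-squares solution. Thus $\tho$ is obtained from $\theta^*$ by replacing some rare units with zero. It follows that $\TV(\D(\tho),\D(\theta^*))\le\eps$.

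\medskip\noindent{\bf Every member respects it.} Units that are not kept are zero in all members. Fix $u\in\Theta$ and a kept unit $i$. Let $f(z)=\ip{f_0,z}+f_1$ be its pre-activation in $\theta(u)$ minus its pre-activation in $\tho$. The vector $(f(u_m))_{m\in T_i}$ is an orthogonal projection of the vector with entries
\[
x_m(i)-\ip{w_i^*,u_m}-b^*(i)=\ip{w_i^*,z_m-u_m}.
\]
Hence $|f(u_m)|\le\zeta:=2\nu\sqrt{n_0}\norm{w_i^*}$ for all $m\in T_i$. These points are $(p/4)$-spread, so $\norm{f_0}\le4\zeta/p$. For $\norm{z}\le R+1$ we get
\[
|f(z)|\le\zeta+\frac{4\zeta}{p}(R+R_0+2)\le\gamma\norm{w_i^*}.
\]
So $\theta(u)$ respects $\tho$.\qed

\section{Proof of Lemma~\ref{lem:direct}}
We divide the possible units $(w,a)\in\R^{k+1}$ into classes. One class consists of those with $a\le-(R+1)\norm{w}$, which are inactive on the whole ball of radius $R+1$. A second consists of those with $a>(R+1)\norm{w}$, which are active on the whole ball. Any other unit has $w\neq0$ and $|a|\le(R+1)\norm{w}$. We classify it by the cube containing $(w,a)/\norm{w}$, in a grid of side $\gamma/((k+1)(R+1))$. This gives $(k/\eps)^{O(k)}$ semialgebraic classes.

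A family is a choice of one class for each of the $d$ units, parameterized by the entries of $W$ and $b$. In the family of $\theta^*$, take $\tho=\theta^*$. For a unit in the first class, the conclusion in the definition of ``respects'' always holds. For a unit in the second class, the premise never holds. For two units in the same cube, the normalized pre-activations differ by at most $\gamma$ on the ball, which gives the implication.\qed

\section{Proof of Lemma~\ref{lem:stable}}
For $S\subseteq\{1,\dots,d\}$, let $L_S=\{W_Su+b_S:u\in\R^k\}$. Let $V_S$ be the row space of $W_S$, and $\Pi_S$ the orthogonal projection onto it. Define $L_S^\circ,V_S^\circ,\Pi_S^\circ$ in the same way for $\tho$. Active sets and links always refer to $\tho$. Let $S_z$ be the active set at $z$.

\medskip\noindent{\bf Step 1: the affine pieces coincide.} Call $z$ \emph{good} if the networks agree at $G_{\tho}(z)$ and $L_{S_z}=L_{S_z}^\circ$. Suppose that $L_S$ and $L_S^\circ$ are different but have the same dimension. Then $\{z:W_S^\circ z+b_S^\circ\in L_S\}$ is empty or a proper affine subspace. There are finitely many $S$, so almost every $z$ at which the networks agree is good. Thus $\Pr[z\text{ is not good}]\le3\eps$.

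Whenever $L_S=L_S^\circ$, define the affine map
\[
\psi_S(u)=W_S^\dagger(W_S^\circ u+b_S^\circ-b_S).
\]
This is the unique vector $y\in V_S$ with $W_Sy+b_S=W_S^\circ u+b_S^\circ$. If $z$ is good and $S=S_z$, the two decoders at $G_{\tho}(z)$ return $\psi_S(z)$ and $\Pi_S^\circ z$. Hence
\begin{equation}\label{eq:good}
\norm{\psi_S(z)-\Pi_S^\circ z}\le\gamma .
\end{equation}

\medskip\noindent{\bf Step 2: linked good points use the same map.} Let $z,z'$ be good and linked, with active sets $S,S'$, and put $B=S\cap S'$. Then $V_B^\circ=V_S^\circ=V_{S'}^\circ$. Projecting the identity $L_S=L_S^\circ$ to the coordinates in $B$ gives $L_B=L_B^\circ$. Therefore
\[
\dim V_B=\dim V_B^\circ=\dim V_S^\circ=\dim V_S,
\]
and so $V_B=V_S$. The vector $\psi_S(u)$ lies in $V_B$ and satisfies the equations indexed by $B$, so it equals $\psi_B(u)$. The same argument applies to $S'$. We conclude that
\begin{equation}\label{eq:same}
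\psi_S=\psi_{S'},\qquad\Pi_S=\Pi_{S'},\qquad\Pi_S^\circ=\Pi_{S'}^\circ .
\end{equation}

\medskip\noindent{\bf Step 3: typical points.} Call $z$ \emph{typical} if it is good, $\norm{z}\le R$, and
\[
\Pr_g[z+tg\text{ is good and linked to }z]\ge0.9 .
\]
The laws of $z+tg$ and $z$ are within TV distance $t\sqrt k\le\eps$. So $z+tg$ fails to be good with probability at most $4\eps$. By Lemma~\ref{lem:link} and Markov's inequality, the displayed condition fails on a set of $z$ of measure at most $70\eps$. The set $T$ of typical points thus has measure at least $1-74\eps$.

\medskip\noindent{\bf Step 4: a map close to the identity.} Fix $z\in T$ and let $S=S_z$. Put $e(u)=\psi_S(u)-\Pi_S^\circ u$, and let $E$ be the linear part of this affine map. By~\eqref{eq:good} and~\eqref{eq:same}, $\norm{e(z)}\le\gamma$, and $\norm{e(z+tg)}\le\gamma$ with probability at least $0.9$. So $\norm{Eg}\le\beta:=2\gamma/t$ with probability at least $0.9$. On the other hand, looking along the top singular vector shows that $\norm{Eg}\ge\norm{E}$ with probability at least $2\Phi(-1)>0.3$. Hence $\norm{E}\le\beta$.

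For $v\in V_S^\circ$, the vector $v+Ev$ lies in $V_S$. Therefore $\norm{(I-\Pi_S)\Pi_S^\circ}\le\beta$. The two subspaces have equal dimension, so this norm is the sine of their largest principal angle and equals $\norm{\Pi_S-\Pi_S^\circ}$. Now define
\[
F_S(u)=\psi_S(u)+(I-\Pi_S)u=u+e(u)+(\Pi_S^\circ-\Pi_S)u .
\]
Its linear part is within $2\beta$ of the identity. By~\eqref{eq:params}, $\beta=t/(5R^2)$, and so $F_S$ is invertible and
\begin{equation}\label{eq:move}
\norm{F_S(z)-z}\le\gamma+\beta R\le0.4\,t/R .
\end{equation}
Also, $W_SF_S(u)+b_S=W_S^\circ u+b_S^\circ$ for every $u$. Put $F(z)=F_{S_z}(z)$ for $z\in T$.

\medskip\noindent{\bf Step 5: the outputs are equal.} We claim that $G_\theta(F(z))=G_{\tho}(z)$ for $z\in T$. Fix a unit $i$.

Suppose first that $\ip{w_i^\circ,z}+b^\circ(i)>-t\norm{w_i^\circ}$. Then $i$ is active at $z+tg$ with probability at least $\Phi(-1)>0.15$. Since $z$ is typical, some good point linked to $z$ has an active set $S'$ containing $i$. By~\eqref{eq:same}, $F_{S'}=F_S$. The identity at the end of Step~4, applied to $S'$, gives
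\[
\ip{w_i,F(z)}+b(i)=\ip{w_i^\circ,z}+b^\circ(i).
\]

Otherwise, unit $i$ of $\tho$ outputs zero at $z$. By~\eqref{eq:move}, $\norm{F(z)}\le R+1$ and
\[
\ip{w_i^\circ,F(z)}+b^\circ(i)\le-0.6\,t\norm{w_i^\circ}\le-\gamma\norm{w_i^\circ}.
\]
Since $\theta$ respects $\tho$, unit $i$ of $\theta$ outputs zero at $F(z)$. This proves the claim.

\medskip\noindent{\bf Step 6: change of variables.} The map $F$ is injective on $T$. Indeed, if $F(z)=F(z')$, then $G_{\tho}(z)=G_{\tho}(z')$ by Step~5. So $z$ and $z'$ have the same active set $S$, and $F_S$ is invertible.

Let $\varphi$ be the standard Gaussian density. For $z\in T$, the Jacobian of $F_{S_z}$ is at least $(1-2\beta)^k\ge1-0.4t$, because $k\le R^2$. By~\eqref{eq:move},
\[
\varphi(F(z))/\varphi(z)\ge\exp\big(-1.5R\cdot0.4t/R\big)\ge1-0.6t .
\]
The product of the two factors is at least $1-t\ge1-\eps$. For any Borel set $A\subseteq\R^d$, changing variables on each of the finitely many pieces gives
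\[
\D(\theta)(A)\ge\int_{F(T\cap G_{\tho}^{-1}(A))}\varphi\ \ge\ (1-\eps)\int_{T\cap G_{\tho}^{-1}(A)}\varphi\ \ge\ \D(\tho)(A)-75\eps .\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:count}}
Fix $x$ and let $S=S(x)$. Multiplying the $i$-th equation of~\eqref{eq:system} by $q_i(u)\ne0$ changes neither the rank nor the solution set. The system becomes $Az=y$, where $A$ has rows $a_i(u)$ and $y$ has entries $q_i(u)x(i)-c_i(u)$, for $i\in S$. Put
\[
B=A^TA\in\R^{k\times k},\qquad h=A^Ty\in\R^k .
\]
The entries of $B$ and $h$, and the number $\norm{y}^2$, are polynomials in $u$ of degree $O(k)$, however large $S$ is.

Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $B$, with $e_0=1$. It is a polynomial of degree $j$ in the entries of $B$. Since $B\succeq0$, its rank $r$ is the largest $j$ with $e_j\neq0$, and $e_r>0$. Every nonzero eigenvalue $\lambda$ of $B$ satisfies $\sum_{j=0}^r(-1)^je_{r-j}\lambda^j=0$, and $h$ lies in the range of $B$. This gives Decell's formula~\cite{Dec65}
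\[
B^\dagger h=\frac{v_r}{e_r},\qquad\text{where }v_r=\sum_{j=0}^{r-1}(-1)^je_{r-1-j}B^jh .
\]
The vector $B^\dagger h$ is the minimum-norm least-squares solution, and its squared residual is $\norm{y}^2-\ip{h,B^\dagger h}$. So the signature at $x$ is determined by the signs of
\[
e_r,\qquad e_r\norm{y}^2-\ip{h,v_r},\qquad v_r(l)-\tau e_r,
\]
taken over all $0\le r\le k$, all coordinates $l$ and all thresholds $\tau$. These are $(k/\eps)^{O(1)}$ polynomials in $u$ of degree $O(k^2)$. Apply Fact~\ref{fact:warren} to the polynomials of all $n$ points.\qed

\section{Proof of Corollary~\ref{cor:rank}}
Let $H_\theta(j)=\Pr_{x\sim\D(\theta)}[r_\theta(x)\le j]$. The set $A=\{x:r_\theta(x)\le j,\ \dec_\theta(x)\ne\bot\}$ has $\D(\theta)$-measure $H_\theta(j)$. Let $\theta'$ be another network. If $\rank W'_S>j$, then $W'_Sz+b'_S$ almost surely avoids any fixed affine subspace of dimension at most $j$. Hence $\D(\theta')(A)\le H_{\theta'}(j)$. By symmetry,
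\[
|H_\theta(j)-H_{\theta'}(j)|\le\TV(\D(\theta),\D(\theta')).
\]
Apply Theorem~\ref{thm:main}(a) with $\eps=1/5$, and let $\widehat r$ be the least $j$ with $H_{\widehat\theta}(j)\ge3/4$. Put $r=\rank W^*$. Since $H_{\theta^*}(r)=1$, we have $\widehat r\le r$.

Since $b^*\ge0$, almost surely every nonzero row is active at $z$ or at $-z$. So the ranks of the active rows at $z$ and at $-z$ sum to at least $r$. As $z$ and $-z$ have the same law, $H_{\theta^*}(j)\le1/2$ for $j<r/2$. Then $H_{\widehat\theta}(j)\le0.7$ for these $j$, and so $\widehat r\ge r/2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
We use the Gilbert--Varshamov bound and Fano's inequality, as in~\cite{WDS19}, together with two further facts.

\begin{fact}[{\cite[Theorem 1.1]{DMR18}}]\label{fact:dmr}
For positive definite $\Sigma,\Sigma'$,
\[
\TV(\N(0,\Sigma),\N(0,\Sigma'))\ge\tfrac1{100}\min\big\{1,\norm{\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}}_F\big\}.
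\]
\end{fact}

\begin{fact}[Restricted isometry; see~\cite{BDDW08}]\label{fact:rip}
If $\tau\le1/2$ and $m\ge C\tau^{-2}\ell\ln(2M)$, there are $M$ unit vectors in $\R^m$ such that the Gram matrix of any $\ell$ or fewer of them has its eigenvalues in $[1-\tau,1+\tau]$.
\end{fact}

\noindent{\bf Gates and blocks.} For part (a), take $p=1/2$. Let
\[
M=\lfloor\min(d/k,1/(2p))\rfloor,\qquad q=1/(2M)\ge p,
\]
and define $\eta\ge0$ by $\Phi(-\eta)=q$. Then $d_p/4\le Mk\le d_p$ and $\eta^2\le2\ln(2M)$. Put $\tau=1/(100(1+\eta)^2)$.

Split the latent vector as $z=(g,h)$. We choose integers $L,s$, unit vectors $v_1,\dots,v_M$ in the space of $g$, and matrices $Q_1,\dots,Q_M$ with $s$ rows that act on $h$. For every set $J$ of at most $L$ indices we require two properties:
\begin{itemize}
\item the Gram matrix of $(v_j)_{j\in J}$ has its eigenvalues in $[1-\tau,1+\tau]$;
\item the covariance $K_J$ of $(Q_jh)_{j\in J}$ has its eigenvalues in $[1/2,3/2]$.
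\end{itemize}
If $M=1$, take $g\in\R$, $v_1=1$, $s=k-1$, $Q_1=I$ and $L=2$. If $M>1$, give $g$ and $h$ at least $\lfloor k/2\rfloor$ coordinates each, and take $L=\lceil C_1\ln(d_p/\eps)\rceil$ and $s=\lfloor c_1k/L^2\rfloor$, with $C_1$ large and $c_1$ small. Here $1/\tau=O(L)$ and $\ln(2Ms)\le L$. By hypothesis $k$ is at least a large constant times $L^4$. So Fact~\ref{fact:rip} gives both properties, with $\ell=L$ for the first and $\ell=Ls$ for the second. In both cases $s$ is at least a large constant.

Let $J(g)=\{j:\ip{v_j,g}>\eta\}$ be the set of open gates. For $|J|\le L$, compare the density of $(\ip{v_j,g})_{j\in J}$ with that of $\N(0,(1+\tau)I)$. This gives
\[
\Pr[J\subseteq J(g)]\le\bigg(\sqrt{\frac{1+\tau}{1-\tau}}\;\Phi\Big(\frac{-\eta}{\sqrt{1+\tau}}\Big)\bigg)^{|J|}\le(1.1q)^{|J|}.
\]
The last step uses $-\frac{d}{dx}\ln\Phi(-x)\le x+1$ for $x\ge0$. Union bounds now give
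\begin{equation}\label{eq:gates}
\Pr[J(g)=\{j\}]\ge q-M(1.1q)^2\ge q/3,\qquad\Pr[|J(g)|\ge L]\le0.55^L .
\end{equation}
The second probability is zero when $M=1$.

\medskip\noindent{\bf The networks.} Let $\alpha=10^5\eps\le0.1$. A string $\sigma$ of $m=Ms(s+1)/2$ bits specifies symmetric $s\times s$ matrices $E_1,\dots,E_M$ with entries in $\{0,\alpha/s\}$. Put $A_j=I+E_j$, and note that $\norm{E_j}_F\le\alpha$. For a small $\xi>0$, block $j$ of the network $\theta_\sigma$ has $s+1$ units, with pre-activations
\[
\ip{v_j,g}-\eta\qquad\text{and}\qquad\ip{v_j,g}-\eta+\xi\,(A_jQ_jh)(l),\quad l=1,\dots,s .
\]
There are $M(s+1)\le d$ such units, and we pad with zero units. The nonzero rows have norm at least $1$, so $\theta_\sigma\in\C_p$. If $M=1$ then $b=0$, and if also $d=k$ then $W$ is invertible.

By the Gilbert--Varshamov bound, there is a set $\mathcal{V}$ of at least $e^{m/8}$ strings at pairwise Hamming distance at least $m/4$. As $\xi\to0$, with probability tending to one, the active units of $\theta_\sigma$ are exactly those of the blocks in $J(g)$. This holds uniformly over the finite set $\mathcal{V}$.

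\medskip\noindent{\bf They are far apart.} Take distinct $\sigma,\sigma'\in\mathcal{V}$, and let $m_j$ be the number of bits of block $j$ in which they differ. Write $K=K_{\{j\}}$ and $H=E_j-E_j'$. Then
\[
A_jKA_j-A_j'KA_j'=HK+KH+HKE_j+E_j'KH .
\]
We have $\operatorname{tr}(H(HK+KH))\ge\norm{H}_F^2$, so the Frobenius norm of the left side is at least $(1-3\alpha)\norm{H}_F\ge\norm{H}_F/2$. Also $\norm{A_jKA_j}\le2$ and $\norm{H}_F\le\alpha$. By Fact~\ref{fact:dmr}, the laws of $A_jQ_jh$ and $A_j'Q_jh$ are at TV distance at least
\[
\frac{\norm{H}_F}{400}\ge\frac{\alpha\sqrt{m_j}}{400s}\ge\frac{\alpha m_j}{400s^2}.
\]
When exactly the units of block $j$ are active, the sample reveals $j$ and $A_jQ_jh$. Since $h$ is independent of $g$, \eqref{eq:gates} and $\sum_jm_j\ge Ms^2/8$ give
\[
\liminf_{\xi\to0}\TV(\D(\theta_\sigma),\D(\theta_{\sigma'}))\ge\sum_j\frac q3\cdot\frac{\alpha m_j}{400s^2}\ge\frac{\alpha}{19200}>5\eps .
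\]
For small $\xi$, a learner therefore identifies $\sigma\in\mathcal{V}$ with probability at least $2/3$.

\medskip\noindent{\bf They are hard to distinguish.} We may assume that $n\le(d_p/\eps)^2$, since otherwise there is nothing to prove. An \emph{ideal sample} consists of $g$ and, if $|J(g)|<L$, the vectors $(A_jQ_jh)_{j\in J(g)}$. It determines the real sample whenever $|J(g)|<L$ and the active units are exactly the open blocks. By~\eqref{eq:gates}, for small $\xi$ this holds for all $n$ samples with probability at least $0.98$. So $\sigma$ can be identified from $n$ ideal samples with probability at least $0.6$.

Compare an ideal sample with the one obtained when all $E_j$ are zero. Condition on $g$ with $J=J(g)$ and $|J|<L$. Let $E_J$ be the block diagonal matrix with blocks $(E_j)_{j\in J}$, and put $X=K_J^{-1/2}E_JK_J^{1/2}$. Then $\norm{X}\le\sqrt3\alpha<0.18$ and $\norm{X}_F^2\le3|J|\alpha^2$. After whitening by $K_J$, the two conditional laws are $\N(0,(I+X)(I+X)^T)$ and $\N(0,I)$. Since $\lambda-1-\ln\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, their KL divergence is at most
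\[
\tfrac12\norm{X+X^T+XX^T}_F^2\le8|J|\alpha^2 .
\]
As $\E|J(g)|=1/2$, the divergence for one ideal sample is at most $4\alpha^2$. So the mutual information between a uniform $\sigma\in\mathcal{V}$ and $n$ ideal samples is at most $4n\alpha^2$. Fano's inequality gives
\[
0.6\le\frac{4n\alpha^2+\ln2}{m/8},\qquad\text{and hence}\qquad n=\Omega(Ms^2/\eps^2).
\]
If $M=1$, this is $\Omega(k^2/\eps^2)$, which proves (a), and also (b) since then $d_p\le4k$. If $M>1$, it is $\Omega(Mk^2/(L^4\eps^2))=\Omega(kd_p/(L^4\eps^2))$, which proves (b).\qed

\end{document}
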